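# Optimal Hilbertian refinements of the Log-Hilbert-Schmidt metric between positive definite operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper strengthens the theorem of Minh, San Biagio and Murino that the Log-Hilbert-Schmidt distance $d_{\rm logHS}$ is a Hilbertian metric on positive definite operators. That metric is a substitute for the affine-invariant distance $d_{\rm ai}$, but it can be arbitrarily small when $d_{\rm ai}$ is arbitrarily large. For every $0<a<1$ we construct a complete Hilbertian metric $\rho$ with $a\,d_{\rm logHS}\le\rho\le d_{\rm ai}$ such that $\rho/d_{\rm ai}\to1$ uniformly as $d_{\rm ai}\to0$. We also determine exactly how far apart a Hilbertian metric between these two bounds can keep all distant pairs: the optimal value is $4\sqrt{1-a^2}$. Our metrics come arbitrarily close to this value, and a closed-form limiting case attains it. The upper bound follows from a sharp inequality that assumes neither invariance nor continuity. For covariance operators on a Reproducing Kernel Hilbert Space (RKHS), the new metrics are expressed through Gram matrices.

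## 1 Introduction and motivation

Covariance operators are widely used to represent data. After regularization they belong to the manifold $\Sigma(\mathcal H)$ of positive definite unitized Hilbert-Schmidt operators, whose classical geometry is the affine-invariant one [9]. Kernel methods call for a *Hilbertian* metric, meaning one of the form $\|F(P)-F(Q)\|$ for a map $F$ into a Hilbert space. The geodesic distance of a curved manifold is not Hilbertian [6].

Minh, San Biagio and Murino [10] extended the Log-Euclidean metric of [2] to $\Sigma(\mathcal H)$. They proved that the resulting Log-Hilbert-Schmidt (Log-HS) metric makes $\Sigma(\mathcal H)$ a Hilbert space (Theorems 2 and 3 there), and they computed it from Gram matrices (Theorem 6). However, this metric gives no uniform control of the affine-invariant distance at any scale. We ask how much of that control can be recovered by a Hilbertian metric that keeps a prescribed fraction of the Log-HS metric.

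**Our contributions:** We answer the question at both small and large scales.

At small scales, everything can be recovered. Theorem 1 gives Hilbertian metrics that keep any fraction $a<1$ of the Log-HS metric and assign to every curve exactly its affine-invariant length.

At large scales there is an exact trade-off. Let $\rho\ge a\,d_{\rm logHS}$ be Hilbertian, and suppose that $\rho\ge c$ on all pairs that are sufficiently far apart in $d_{\rm ai}$. Theorem 2 shows that
$$\sup_{d_{\rm ai}(P,Q)\le r}\rho^2(P,Q)\ \ge\ a^2r^2+c^2\big(1-e^{-r^2/16}\big)\qquad\text{for all } r>0 .$$
For each $a$ and $c$, one explicit choice of $\rho$ gives equality for all $r$. It follows that the loss $a<1$ in Theorem 1 cannot be avoided.

**Related work:** Later extensions of [10] include Log-Determinant divergences [11], Alpha Procrustes metrics [12] and sample complexity bounds [13]. They do not address optimality among Hilbertian metrics. Sharon and Wendland [17] compare the Log-Euclidean and affine-invariant distances sharply, with constants that grow with the condition numbers. Our bounds involve neither condition numbers nor dimension.

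The Bhattacharyya kernel between Gaussians is one of our ingredients and is not new. It was computed in RKHS in [8, 19]. Sra [18] studied it through the S-divergence and compared that divergence with $d_{\rm ai}$. The associated Hellinger distance is locally isometric to $d_{\rm ai}$, but it is bounded, so it covers only the case $a=0$.

Several ideas in the proofs are borrowed. Restoring lost length by adding small oscillations goes back to Nash [14]. We also use averaging of Hilbertian embeddings [1], the matrix model of Gaussian distributions in [5], Olshanski's weak-limit method [15], a form of Schoenberg's theorem on radial kernels [16], and spectral measure arguments from the theory of property (T) [3]. To our knowledge, the construction in Section 3.2 and the sharp inequality of Theorem 2 are new.

**Organization:** Section 2 fixes notation, and Section 3 introduces two correction terms. Section 4 states the main results, and Section 5 treats RKHS covariance operators. Complete proofs are in the Supplementary Material after the references.

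## 2 Background

**Positive definite operators:** Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. The set $\Sigma(\mathcal H)$ consists of the positive invertible operators $A+\gamma I$ with $A$ self-adjoint and Hilbert-Schmidt. For $P=A+\gamma I$ and $Q=B+\mu I$, put
$$\bar P=P/\gamma,\qquad \bar Q=Q/\mu,\qquad z_0=\log(\mu/\gamma).$$
Let $z_1,z_2,\dots$ be the eigenvalues of $\log(\bar P^{-1/2}\bar Q\bar P^{-1/2})$. The two distances are
$$d_{\rm ai}^2(P,Q)=\sum_{j\ge0}z_j^2,\qquad d_{\rm logHS}^2(P,Q)=z_0^2+\|\log\bar P-\log\bar Q\|_{\rm HS}^2 .$$
The first is a geodesic metric [9], and the second is a complete Hilbertian metric [10]. They satisfy $d_{\rm logHS}\le d_{\rm ai}$ [4, 9]. Both induce the topology in which $A$ converges in Hilbert-Schmidt norm and $\gamma$ converges in $\mathbb R$.

**Finite rank:** The set $\Sigma_{\rm fin}$ of operators with $A$ of finite rank is dense and contains the geodesics between its points. For finitely many points of $\Sigma_{\rm fin}$, the operators $\bar P$ equal the identity outside a common finite-dimensional subspace. We then treat them as matrices.

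**Hilbertian metrics:** By Schoenberg's theorem [16], a pseudometric $\rho$ is Hilbertian exactly when $\rho^2$ is conditionally negative definite (c.n.d.). This property is preserved by sums, averages and pointwise limits. We compare $\rho$ with $d_{\rm ai}$ through
$$\omega_\rho(t)=\inf_{d_{\rm ai}(P,Q)\ge t}\rho(P,Q),\qquad \Omega_\rho(r)=\sup_{d_{\rm ai}(P,Q)\le r}\rho(P,Q),$$
and we write $\omega_\rho(\infty)=\sup_t\omega_\rho(t)$.

**A planar example:** Let $P$ be a positive $2\times2$ matrix with eigenvalue ratio $e^\delta$, where $\delta\ge0$. Let $Q$ be its rotation by an angle $\alpha$. Computing ${\rm tr}(P^{-1}Q)$ shows that $P^{-1}Q$ has eigenvalues $e^{\pm y}$, where
$$\sinh(y/2)=|\sin\alpha|\sinh(\delta/2),\qquad\text{while}\qquad \|\log P-\log Q\|_F^2=2\delta^2\sin^2\alpha. \tag{1}$$
Keeping $y$ fixed and letting $\delta\to\infty$ shows that $\omega_{d_{\rm logHS}}(t)=0$ for every $t$.

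## 3 Two Hilbertian correction terms

### 3.1 The Hellinger term

Define
$$\mathcal B(P,Q)=e^{-z_0^2/16}\prod_{j\ge1}\cosh(z_j/2)^{-1/2},\qquad d_{\rm Hel}^2=16(1-\mathcal B).$$
For matrices, $\mathcal B$ is the Bhattacharyya affinity $\int\sqrt{pq}$ of the centered Gaussian densities with covariances $P$ and $Q$. The next lemma extends known matrix facts [18].

**Lemma 1.** *The kernel $\mathcal B$ is continuous and positive definite on $\Sigma(\mathcal H)$. With $t=d_{\rm ai}(P,Q)$,*
$$16\big(1-\cosh(t/2)^{-1/2}\big)\le d_{\rm Hel}^2(P,Q)\le16\big(1-e^{-t^2/16}\big)\le t^2 .$$

### 3.2 The spectral deformation term

A mixture of $d_{\rm logHS}^2$ and $d_{\rm Hel}^2$ still shortens the rotations in (1). We restore the missing length by perturbing eigenvalues at random, with weights given by a scalar identity.

For $\tau>0$ let $s=1+\cosh\tau$ and $\varpi(d\tau)=s^{-2}\tau\sinh\tau\,d\tau$. For $\eta>0$ define
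$$\varphi(u)=\int_0^\infty\frac{u^2\,\varpi(d\tau)}{s-(s-1)u},\qquad c_k=\frac{\varphi^{(k)}(-\eta)}{k!},\qquad \epsilon_\eta=-\varphi(-\eta)-(1+\eta)\varphi'(-\eta).$$

**Lemma 2.** *We have $c_k>0$ for $k\ge2$, and*
$$\sum_{k\ge2}c_k(1+\eta)^k<\infty,\qquad \sum_{k\ge2}c_k\eta^k\le\epsilon_\eta,\qquad \lim_{\eta\to0}\epsilon_\eta=0 .$$
*For $\Delta\in\mathbb R$ and $u=1-\operatorname{sech}\Delta$,*
$$\sum_{k\ge2}c_k\big[(u+\eta)^k\cosh\Delta-\eta^k\big]=(1+\epsilon_\eta)(\cosh\Delta-1)-\frac{\Delta^2}2. \tag{2}$$

The function $\operatorname{sech}$ is positive definite, so $1-\operatorname{sech}$ is c.n.d. So is its composition with the Bernstein function $u\mapsto\log(1+u/\eta)$. Hence there is a centered Gaussian process $h$ on $\mathbb R$ with $h(0)=0$ and
$$\mathbb E\,(h(x)-h(y))^2=2\log\Big(1+\frac{1-\operatorname{sech}(x-y)}{\eta}\Big). \tag{3}$$
For $P,Q\in\Sigma_{\rm fin}$, put $\bar P^{[k]}=\exp\big(\log\bar P+\sqrt k\,h(\log\bar P)\big)$ and
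$$e_\eta^2(P,Q)=\epsilon_\eta\,d_{\rm Hel}^2(\gamma I,\mu I)+\sum_{k\ge2}c_k\eta^k\;\mathbb E\,d_{\rm Hel}^2\big(\bar P^{[k]},\bar Q^{[k]}\big). \tag{4}$$
Only finitely many values of $h$ enter this expression. For $\eta=0$ we set $\epsilon_0=0$ and $e_0=0$.

## 4 Refined Log-Hilbert-Schmidt metrics

### 4.1 The general construction

**Definition 1.** *Let $0<\theta<1$, and let $\eta\ge0$ be small enough that $\theta_\eta=\theta-(1-\theta)\epsilon_\eta>0$. The **refined Log-HS distance** on $\Sigma_{\rm fin}$ is given by*
$$d_{\theta,\eta}^2=(1-\theta)\big(d_{\rm logHS}^2+e_\eta^2\big)+\theta_\eta\,d_{\rm Hel}^2 .$$

**Theorem 1.** *The function $d_{\theta,\eta}$ extends continuously to a complete Hilbertian metric $\rho$ on $\Sigma(\mathcal H)$ with the following properties.*

*(i) $(1-\theta)d_{\rm logHS}^2\le\rho^2\le\min\big\{d_{\rm ai}^2,\ (1-\theta)d_{\rm logHS}^2+32\theta\big\}$.*

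*(ii) $\omega_\rho(t)^2\ge16\,\theta_\eta\big(1-\cosh(t/2)^{-1/2}\big)$ for all $t>0$.*

*(iii) If $\eta>0$, then $\omega_\rho(t)/t\to1$ as $t\to0$. In particular, every curve has the same length for $\rho$ as for $d_{\rm ai}$.*

Thus $\rho$ stays within $6\sqrt\theta$ of $\sqrt{1-\theta}\,d_{\rm logHS}$, while for $\eta>0$ its induced length metric is exactly $d_{\rm ai}$. The kernels of [10, Corollary 1] remain available.

**Corollary 1.** *Put $\langle P,Q\rangle_\rho=\frac12[\rho^2(P,I)+\rho^2(Q,I)-\rho^2(P,Q)]$. For $c,\sigma>0$, $d\in\mathbb N$ and $0<p\le2$, the kernels $(c+\langle P,Q\rangle_\rho)^d$ and $\exp(-\rho^p(P,Q)/\sigma^2)$ are positive definite.*

### 4.2 Optimality among all Hilbertian metrics

**Theorem 2.** *Let $a\ge0$, and let $\rho$ be any Hilbertian pseudometric on $\Sigma(\mathcal H)$ with $\rho\ge a\,d_{\rm logHS}$. Then for all $r>0$,*
$$\Omega_\rho(r)^2\ \ge\ a^2r^2+\omega_\rho(\infty)^2\big(1-e^{-r^2/16}\big). \tag{5}$$
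*For every $a,c\ge0$, the choice $\rho^2=a^2d_{\rm logHS}^2+c^2(1-\mathcal B)$ has $\omega_\rho(\infty)=c$ and gives equality for all $r$.*

Together, the two theorems answer the question of Section 1.

**Corollary 2.** *For $0\le a\le1$, every Hilbertian pseudometric with $a\,d_{\rm logHS}\le\rho\le d_{\rm ai}$ satisfies*
$$\omega_\rho(t)\le\min\big\{t,\ 4\sqrt{1-a^2}\big\}.$$
*The maximum of $\omega_\rho(\infty)$ over this class is exactly $4\sqrt{1-a^2}$. For $0<a<1$, the same number is the supremum over the members that also satisfy $\omega_\rho(t)/t\to1$ as $t\to0$.*

**Remark 1.** Theorem 1 makes two concessions relative to [10], and both are forced. First, one cannot take $\theta=0$, because $a=1$ implies $\omega_\rho\equiv0$. Second, $(\Sigma(\mathcal H),\rho)$ is a closed subset of a Hilbert space rather than a whole Hilbert space. If a metric satisfying (i) and (iii) had convex image, it would equal its length metric $d_{\rm ai}$, which is not Hilbertian.

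## 5 Refined metrics between regularized covariance operators

Let $K$ be a positive definite kernel with a separable infinite-dimensional RKHS and feature map $\Phi$. Let $\mathbf x,\mathbf y$ be samples of size $m$, and let $J_m$ be the centering matrix. Following [10], put $A=\Phi(\mathbf x)J_m/\sqrt{\gamma m}$ and $B=\Phi(\mathbf y)J_m/\sqrt{\mu m}$. The regularized covariance operators are $P=\gamma(I+AA^T)$ and $Q=\mu(I+BB^T)$. The matrix
$$\mathbf G=\begin{pmatrix}A^TA&A^TB\\B^TA&B^TB\end{pmatrix}$$
consists of centered and rescaled Gram matrices.

Write $A^TA=U_A\Sigma_AU_A^T$ and $B^TB=U_B\Sigma_BU_B^T$, keeping only the nonzero eigenvalues. For $k\ge0$ let $\chi_k(x)=(1+x)\exp\big(\sqrt k\,h(\log(1+x))\big)$, and set
$$X_k=U_A\Sigma_A^{-1}(\chi_k(\Sigma_A)-I)U_A^T,\qquad Y_k=U_B\Sigma_B^{-1}(\chi_k(\Sigma_B)-I)U_B^T .$$

**Theorem 3.** *For every $k\ge0$ and every realization of $h$,*
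$$\mathcal B\big(\bar P^{[k]},\bar Q^{[k]}\big)=\frac{\big[\det\chi_k(\Sigma_A)\,\det\chi_k(\Sigma_B)\big]^{1/4}}{\det\big(I_{2m}+\frac12{\rm diag}(X_k,Y_k)\,\mathbf G\big)^{1/2}} .$$
*Together with (4) and the formula for $d_{\rm logHS}$ in [10, Theorem 6], this expresses $d_{\theta,\eta}(P,Q)$ through Gram matrices. For $\eta=0$ no expectation is needed:*
$$d_{\theta,0}^2=(1-\theta)d_{\rm logHS}^2+16\theta\left(1-e^{-z_0^2/16}\,\frac{[\det(I+A^TA)\det(I+B^TB)]^{1/4}}{\det(I+\frac12\mathbf G)^{1/2}}\right).$$

## Conclusion and future work

Giving up an arbitrarily small fraction of the Log-HS metric allows a Hilbertian metric to recover the full local affine-invariant geometry. The large-scale separation that can be gained is exactly $4\sqrt{1-a^2}$. We have not determined the optimal value of $\omega_\rho(t)$ at intermediate scales, or whether the last supremum in Corollary 2 is attained. The new metrics have not been evaluated empirically.

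# Supplementary Material

## A Proofs for Section 3

**Proof of Lemma 1.** For self-adjoint $X,Y$ and Lipschitz $f$, we have $\|f(X)-f(Y)\|_{\rm HS}\le{\rm Lip}(f)\|X-Y\|_{\rm HS}$ [7]. Hence $Z=\log(\bar P^{-1/2}\bar Q\bar P^{-1/2})$ depends continuously on $(P,Q)$ in Hilbert-Schmidt norm. The sum $\sum_{j\ge1}\log\cosh(z_j/2)$ equals $\|f(Z)\|_{\rm HS}^2$ for the Lipschitz function $f(z)=\sqrt{\log\cosh(z/2)}$. Thus $\mathcal B$ is continuous.

On a finite subset of $\Sigma_{\rm fin}$, the kernel $\mathcal B$ is the product of a Gaussian kernel in $\log\gamma$ and
$$\frac{(\det\bar P\,\det\bar Q)^{1/4}}{\det\big((\bar P+\bar Q)/2\big)^{1/2}}. \tag{6}$$
This is the $L^2$ inner product of the square roots of two Gaussian densities. So $\mathcal B$ is positive definite on $\Sigma_{\rm fin}$, and by continuity on $\Sigma(\mathcal H)$.

The function $x\mapsto\log\cosh\sqrt x$ is concave and vanishes at $0$, so it is subadditive. It is also at most $x/2$. Therefore $\frac12\log\cosh(t/2)\le-\log\mathcal B\le t^2/16$. ∎

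**Proof of Lemma 2.** Put $y=\cosh\Delta-1$. A standard integral and an integration by parts give
$$\frac{d(\Delta^2/2)}{dy}=\frac{\Delta}{\sinh\Delta}=\int_0^\infty\frac{d\tau}{\cosh\Delta+\cosh\tau}=\int\frac{s^2}{(y+s)^2}\,d\varpi .$$
At $y=0$ this shows that $\varpi$ is a probability measure. Integrating in $y$ gives $\Delta^2/2=\int\frac{ys}{y+s}\,d\varpi$. Since $y=u\cosh\Delta=u/(1-u)$,
$$y-\frac{\Delta^2}2=\int\frac{y^2}{y+s}\,d\varpi=\varphi(u)\cosh\Delta. \tag{7}$$

The integrand defining $\varphi$ is an affine function of $u$ plus $\frac{s^2}{(s-1)^2}\cdot\frac1{s-(s-1)u}$. Its pole lies in $[1,2]$, and $|s-(s-1)u|\ge{\rm dist}(u,[1,2])$. So $\varphi$ is analytic off $[1,2]$, and its derivatives of order at least two are positive on $(-\infty,1)$. In particular $c_k>0$, and the Taylor series at $-\eta$ converges on $[0,1)$. By (7), $\varphi\le1$ there. Letting $u\to1$ gives $\sum_{k\ge2} c_k(1+\eta)^k<\infty$.

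Put $m_\eta=\sum_{k\ge2}c_k\eta^k$. Since $\varphi(0)=\varphi'(0)=0$, we have $m_\eta=-\varphi(-\eta)-\eta\varphi'(-\eta)$ and $\varphi'(-\eta)<0$. Hence $\epsilon_\eta=m_\eta-\varphi'(-\eta)\ge m_\eta$, and $\epsilon_\eta\to0$ as $\eta\to0$. Finally, the left side of (2) equals
$$\big[\varphi(u)+m_\eta-\varphi'(-\eta)u\big]\cosh\Delta-m_\eta=\varphi(u)\cosh\Delta+\epsilon_\eta y .$$
Now apply (7). ∎

## B Proofs of Theorem 1 and Corollary 1

Write $\rho=d_{\theta,\eta}$ and $\epsilon=\epsilon_\eta$. We first work on $\Sigma_{\rm fin}$, with $t=d_{\rm ai}(P,Q)$.

By Lemma 1, every term of $\rho^2$ is c.n.d., so $\rho$ is Hilbertian. The lower bounds in (i) and (ii) follow from the definition and Lemma 1. Lemma 2 gives $e_\eta^2\le32\epsilon$, so
$$(1-\theta)e_\eta^2+\theta_\eta d_{\rm Hel}^2\le32\theta .$$
For $\eta=0$, Lemma 1 also gives $\rho\le d_{\rm ai}$. Assume $\eta>0$ in Steps 1–3.

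**Step 1: an exact identity.** Define
$$J=J(\bar P,\bar Q)=\sum_{j\ge1}(\cosh z_j-1)=\tfrac12{\rm tr}\big(\bar P^{-1}\bar Q+\bar Q^{-1}\bar P-2I\big).$$
Since $\cosh(z/2)^{-1/2}=(1+\frac12(\cosh z-1))^{-1/4}$, we have $e^{-J/8}\le\mathcal B(\bar P,\bar Q)\le(1+J/2)^{-1/4}$. This gives the first pair of inequalities below, and the power series of $\cosh$ gives the second:
$$2J-J^2\le d_{\rm Hel}^2(\bar P,\bar Q)\le2J,\qquad t^2\le z_0^2+2J\le4\sinh^2(t/2). \tag{8}$$

Let the matrices $\bar P,\bar Q$ have eigenvalues $e^{x_i},e^{x'_j}$ and orthonormal eigenvectors $p_i,q_j$. Put $\Gamma_{ij}=\langle p_i,q_j\rangle^2$ and $\Delta_{ij}=x_i-x_j'$. Then
$$J=\sum_{i,j}\Gamma_{ij}(\cosh\Delta_{ij}-1),\qquad \|\log\bar P-\log\bar Q\|_{\rm HS}^2=\sum_{i,j}\Gamma_{ij}\Delta_{ij}^2 .$$
The deformation preserves eigenvectors. So $J_k=J(\bar P^{[k]},\bar Q^{[k]})$ is given by the first sum with $\Delta_{ij}$ replaced by $\Delta_{ij}+\xi_{ij}$, where $\xi_{ij}=\sqrt k\,(h(x_i)-h(x_j'))$.

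Drop the indices and write $u=1-\operatorname{sech}\Delta$. By (3), $\mathbb E\cosh(\Delta+\xi)=(1+u/\eta)^k\cosh\Delta$. Summing (2) against $\Gamma_{ij}$ therefore gives
$$\|\log\bar P-\log\bar Q\|_{\rm HS}^2+\sum_{k\ge2}c_k\eta^k\,\mathbb E[2J_k]=2(1+\epsilon)J. \tag{9}$$

**Step 2: the upper bound.** By (8) and (9), $d_{\rm logHS}^2+e_\eta^2\le(1+\epsilon)(z_0^2+2J)$. Since $(1-\theta)(1+\epsilon)+\theta_\eta=1$, it follows that $\rho\le2\sinh(t/2)$. Divide the geodesic from $P$ to $Q$ into $n$ equal parts. The triangle inequality gives $\rho\le2n\sinh(t/2n)$, and letting $n\to\infty$ gives $\rho\le t$.

**Step 3: the uniform lower bound.** We need two estimates on $J_k$. By convexity, $(u+\eta)^k\le(1-u)\eta^k+u(1+\eta)^k$. Multiplying by $\cosh\Delta$ and summing against $\Gamma_{ij}$ gives
$$\eta^k\,\mathbb EJ_k\le(1+\eta)^kJ. \tag{10}$$

Next, the addition formula for $\sinh\frac{\Delta+\xi}2$ gives
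$$\cosh(\Delta+\xi)-1\le(\cosh\Delta-1)(\cosh\xi+1)+(\cosh\Delta+1)(\cosh\xi-1).$$
The Gaussian variable $\xi$ has variance at most $2ku/\eta$, and $u\le1$. Hence $\|\cosh\xi-1\|_{L^2}\le Cu$, with $C$ depending only on $k$ and $\eta$. Also $(\cosh\Delta+1)u\le2(\cosh\Delta-1)$. Minkowski's inequality now gives
$$\mathbb EJ_k^2\le C_{k,\eta}J^2. \tag{11}$$

Fix $n\ge2$ and put $\kappa_n=\sum_{k>n}c_k(1+\eta)^k$. In (4), bound the terms with $k\le n$ from below by (8), and discard the others. Then (9), (10) and (11) give
$$d_{\rm logHS}^2+e_\eta^2\ge(1+\epsilon)(z_0^2+2J)-\frac{\epsilon z_0^4}{32}-2\kappa_nJ-C_nJ^2 .$$
For $t<1$ we have $J\le t^2$, and Lemma 1 gives $d_{\rm Hel}^2\ge t^2-O(t^4)$. Consequently
$$\rho^2\ge(1-2\kappa_n)t^2-C_n't^4\qquad(t<1), \tag{12}$$
where $C_n'$ does not depend on $P$, $Q$ or their ranks. By Lemma 2, $\kappa_n\to0$.

**Step 4: extension.** Since $\rho\le d_{\rm ai}$ on the dense set $\Sigma_{\rm fin}$, it extends continuously to $\Sigma(\mathcal H)$. The extension is Hilbertian, and all the pointwise bounds persist. By (i), it is a metric. A $\rho$-Cauchy sequence converges in $d_{\rm logHS}$, hence in $d_{\rm ai}$, hence in $\rho$. So $\rho$ is complete.

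For $\eta>0$, inequality (12) shows that $\rho/d_{\rm ai}\to1$ uniformly as $d_{\rm ai}\to0$. By (ii), $\rho$ is bounded away from zero on pairs whose affine-invariant distance exceeds any fixed positive number. Together these facts give $\omega_\rho(t)/t\to1$. Equality of lengths follows by taking fine partitions of a curve. ∎

Corollary 1 follows because $\langle P,Q\rangle_\rho=\langle F(P)-F(I),F(Q)-F(I)\rangle$ for an isometric embedding $F$, and both kernels are positive definite on any Hilbert space [16]. ∎

## C Proofs of Theorem 2 and Corollary 2

Write $\rho(P,Q)=\|F(P)-F(Q)\|$, $\Omega=\Omega_\rho$ and $\omega=\omega_\rho$. Fix $r,t,\delta>0$. We may assume $\Omega(r)<\infty$. Subdividing geodesics then gives $\Omega(r')\le\lceil r'/r\rceil\,\Omega(r)$ for all $r'>0$.

We average $F$ to obtain a cocycle on a group of Euclidean motions, and we split the cocycle into two orthogonal parts. Evaluated at suitable motions, these parts give the two terms of (5).

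### C.1 Averaging

Let $V$ be the space of finite real combinations of orthonormal vectors $e_{k,j}$, with $k\ge0$ and $j\ge1$. Put
$$V_k={\rm span}\{e_{k,j}:j\ge1\},\qquad V^{(m)}={\rm span}\{e_{k,j}:k,j\le m\},$$
so that $V^{(0)}=\{0\}$. Let $D$ act on $V_k$ as multiplication by $e^{k\delta}$.

Let $G_m=O(V^{(m)})\ltimes V^{(m)}$ and $G=\bigcup_mG_m$. We write elements as $(R,w)$ and identify $w\in V$ with the corresponding translation. Let $M_m$ be the group of linear elements of $G$ that commute with $D$ and fix $V^{(m)}$ pointwise. It commutes with $G_m$.

For $\zeta=(R,v)\in G_m$ and $\lambda\ge1$, define a matrix on $V^{(m)}\oplus\mathbb R$ by
$$P_\lambda(\zeta)=\begin{pmatrix}RDR^T+vv^T&\lambda v\\ \lambda v^T&\lambda^2\end{pmatrix}.$$
Extending it by the identity, we regard it as an element of $\Sigma(\mathcal H)$. By congruence invariance,
$$\ell(g)=d_{\rm ai}\big(P_\lambda(\zeta),P_\lambda(\zeta g)\big)$$
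does not depend on $\zeta$, $\lambda$ or $m$. It satisfies $\ell(gg')\le\ell(g)+\ell(g')$. For a translation, a $2\times2$ computation gives
$$\ell(w)=2\sqrt2\operatorname{arsinh}\big(|D^{-1/2}w|/2\big). \tag{13}$$
For $g=(R,w)$, also put $\ell_0(g)=\|\log D-R(\log D)R^T\|_F$.

**Lemma 3.** *There exist a unitary representation $\pi$ of the discrete group $G$ on a Hilbert space $E$, and a map $b:G\to E$ whose range has dense span, such that $b(gg')=b(g)+\pi(g)b(g')$ and:*

*(a) $b=0$ on $M_0$;*

*(b) $\|b(g)\|\le\Omega(r')$ if $\ell(g)<r'$, and $\|b(g)\|\ge\omega(t)$ if $\ell(g)>t$;*

*(c) $\|b(g)\|\ge a\,\ell_0(g)$.*

*Proof.* We first claim that, for fixed $\zeta,g\in G_m$,
$$\liminf_{\lambda\to\infty}d_{\rm logHS}\big(P_\lambda(\zeta),P_\lambda(\zeta g)\big)\ge\ell_0(g). \tag{14}$$
For $\zeta=(R,v)$ put $C=RDR^T$. Then $P_\lambda(\zeta)^{-1}={\rm diag}(C^{-1},0)+O(1/\lambda)$, and its determinant is $\lambda^{-2}\det C^{-1}$. So exactly one of its eigenvalues tends to zero, at the order $\lambda^{-2}$. The corresponding unit eigenvector has a component of size $O(1/\lambda)$ in $V^{(m)}$. It therefore contributes $O(\lambda^{-2}\log\lambda)$ to the upper left block of the logarithm. It follows that the upper left block of $\log P_\lambda(\zeta)$ tends to $R(\log D)R^T$. Applying this also to $\zeta g$ proves (14).

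Since $F$ need not be measurable, we discretize it. Choose a Borel self-map $q_m$ of the positive matrices on $V^{(m)}\oplus\mathbb R$ that has countable range and moves each point by at most $1/m$ in $d_{\rm ai}$. Put $F_m=F\circ q_m$. For $g,g'\in G_m$, average
$$\|F_m(P_\lambda(\zeta g))-F_m(P_\lambda(\zeta g'))\|^2$$
over $\zeta\in O(V^{(m)})\times\{|v|\le L\}$, using Haar measure times Lebesgue measure. The integrand is at most $\Omega(\ell(g^{-1}g')+2)^2$. Take limits along a free ultrafilter on $\mathbb N$, first in $\lambda$, then in $L$, then in $m$. The result is a c.n.d. kernel $\psi$ on $G$.

For fixed $m$, right multiplication by a fixed element preserves the measure and changes the averaging set by a fraction $O(1/L)$. Hence $\psi$ is left invariant. The standard construction [3, Section 2.10], followed by complexification, gives $\pi$ and $b$ with $\|b(g)\|^2=\psi(1,g)$.

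Property (a) holds because $P_\lambda(\zeta R)=P_\lambda(\zeta)$ for $R\in M_0\cap G_m$. The bounds in (b) hold for the integrand once $m$ is large. Property (c) follows from (14) and Fatou's lemma, since $q_m$ also moves points by at most $1/m$ in $d_{\rm logHS}$. ∎

### C.2 Splitting the cocycle

Let $E_m$ be the space of vectors fixed by $\pi(M_m)$. Since $M_m$ commutes with $G_m$ and $b$ vanishes on $M_m$, we have $b(G_m)\subset E_m$ and $\pi(G_m)E_m=E_m$. In particular, the increasing union of the $E_m$ is dense in $E$.

**Lemma 4.** *There is a projection-valued measure $\Pi$ on the sequences $s=(s_k)_{k\ge0}$ in $[0,\infty]$, commuting with $\pi(G)$, with the following property. Put $T_k(x)=\int e^{-xs_k/2}\,d\Pi$ for $x>0$, and $T_k(0)=I$. If $f,f'\in E_m$, and $w=\sum_kw_k$ is orthogonal to $V^{(m)}$ with $w_k\in V_k$, then*
$$\langle\pi(w)f,f'\rangle=\Big\langle\prod_kT_k(|w_k|^2)f,\,f'\Big\rangle. \tag{15}$$

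*Proof.* By $M_m$-invariance, the left side of (15) depends only on the lengths $|w_k|$. Hence the weak limits
$$T_k(x)=\lim_{j\to\infty}\pi(\sqrt x\,e_{k,j})$$
exist and are self-adjoint contractions. Each $g\in G$ commutes with $\sqrt x\,e_{k,j}$ for large $j$. So the $T_k(x)$ commute with $\pi(G)$, and therefore with each other.

A product $\prod_iT_{k_i}(x_i)$ is an iterated weak limit of the operators $\pi(\sum_i\sqrt{x_i}\,e_{k_i,j_i})$. Their coefficients on $E_m$ are constant once the $j_i$ are distinct and exceed $m$. This proves (15), and also $T_k(x)T_k(y)=T_k(x+y)$.

Thus $T_k(x)=T_k(x/2)^2$ is positive and nonincreasing in $x$. It equals $T_k(1)^x$ for rational $x>0$, and then for all $x>0$ by monotonicity. Take $\Pi$ to be the joint spectral measure of the $T_k(1)$, with their spectral values written as $e^{-s_k/2}$. ∎

**Lemma 5.** *(i) For each $\sigma>0$ there is $f\in E_0$, in the range of $\Pi(s_0>\sigma)$, such that $\Pi(s_0>\sigma)b(g)=f-\pi(g)f$ for all $g\in G$.*

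*(ii) $\Pi(s_0=0)b(w)=0$ for all $w\in V_0$.*

*Proof.* (i) For large $j$, the element $g$ commutes with the translation $e_{0,j}$. The cocycle identity then gives
$$(I-\pi(e_{0,j}))\,b(g)=(I-\pi(g))\,b(e_{0,j}).$$
The vectors $b(e_{0,j})$ have constant norm. Let $\beta$ be a weak cluster point of them. Then $(I-T_0(1))b(g)=(I-\pi(g))\beta$ for all $g$. The operator $I-T_0(1)$ is invertible on the range of $\Pi(s_0>\sigma)$, so we may take
$$f=(I-T_0(1))^{-1}\Pi(s_0>\sigma)\beta .$$
By Lemma 3(a), $f\in E_0$.

(ii) Put $b_0=\Pi(s_0=0)b$, which is a cocycle, and $v_i=|w|e_{0,i}$. On the range of $\Pi(s_0=0)$ we have $T_0(x)=I$. By (15), $\pi(v_n)$ therefore fixes the vector $b_0(v_1+\dots+v_{n-1})\in E_{n-1}$. Induction gives $b_0(v_1+\dots+v_n)=\sum_ib_0(v_i)$. By $M_0$-invariance,
$$\|b_0(v_1+\dots+v_n)\|^2=n\|b_0(w)\|^2+n(n-1)\operatorname{Re}\langle b_0(v_1),b_0(v_2)\rangle .$$
The left side is $O(\log^2n)$ by (13), Lemma 3(b) and the linear growth of $\Omega$. The polynomial on the right must therefore vanish identically, so $b_0(w)=0$. ∎

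### C.3 The test motions

Fix $0<r_1<r$, and put
$$r_2=r_1\frac{\delta/2}{\sinh(\delta/2)},\qquad \alpha_N=\frac{r_1}{\sqrt8\,N\sinh(\delta/2)} .$$
Let $R_N$ rotate by the angle $\alpha_N$ each of the $N^2$ mutually orthogonal planes
$${\rm span}\{e_{k,j},\,e_{k+1,N+j}\},\qquad 0\le k<N,\quad1\le j\le N .$$
Define
$$w_N=\frac1N\sum_{k=0}^Ne^{k\delta/2}\,e_{k,2N+1},\qquad g_N=(R_N,w_N).$$
By (1), $\ell(R_N)\le r_1$, and by (13), $\ell(w_N)\to0$. Using (1) also for $\ell_0$, we obtain
$$\ell(g_N)<r\ \text{ for large }N,\qquad \lim_{N\to\infty}\ell_0(g_N^p)=p\,r_2\ \text{ for each }p\in\mathbb N. \tag{16}$$

**Lemma 6.** *If $\sigma>0$ and $f\in E_0$ lies in the range of $\Pi(s_0>\sigma)$, then*
$$\limsup_{N\to\infty}|\langle\pi(g_N)f,f\rangle|\le e^{-r_2^2/16}\|f\|^2 .$$

*Proof.* Both $f$ and $\pi(R_N)f$ lie in $E_{2N}$, and $w_N\perp V^{(2N)}$. By (15),
$$\langle\pi(g_N)f,f\rangle=\langle W\pi(R_N)f,f\rangle,\qquad W=\int\exp\Big(-\frac1{2N^2}\sum_{k=0}^Ne^{k\delta}s_k\Big)d\Pi .$$
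Let
$$S=\{s:\ s_0>\sigma,\ \ s_0,\dots,s_N<\infty,\ \ s_N\le N^3e^{-N\delta}\}.$$
On $\{s_0>\sigma\}\setminus S$, the integrand of $W$ is at most $e^{-N/2}$. Put $f'=\Pi(S)W^{1/2}f\in E_0$ and $f''=\pi(R_N)f'$. Then
$$|\langle\pi(g_N)f,f\rangle|\le|\langle f'',f'\rangle|+e^{-N/2}\|f\|^2. \tag{17}$$

Let $U$ be the sum of the rotated planes. For $s\in S$, let $C_s$ act on $U\cap V_k$ as multiplication by $s_k$. Put $\nu=\|\Pi(\cdot)f'\|^2$, a measure on $S$ of mass at most $\|f\|^2$. For $w\in U$ and Borel $S'\subset S$, formula (15) gives
$$\langle\pi(w)\Pi(S')f',f'\rangle=\int_{S'}e^{-\langle C_sw,w\rangle/2}\,d\nu(s).$$
The same formula holds for $f''$, with $C_s$ replaced by $R_NC_sR_N^T$.

These expressions are continuous in $w$. So $f'$ and $f''$ belong to the closed subspace on which $\pi|_U$ is strongly continuous, and this subspace is invariant under $\pi(U)$ and $\Pi$. On it, Stone's theorem gives a joint spectral measure for $\Pi$ and $\pi|_U$. The scalar spectral measures of $f'$ and $f''$ on $S\times U$ are
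$$\nu(ds)\,\mathcal N(0,C_s)(d\xi)\qquad\text{and}\qquad\nu(ds)\,\mathcal N(0,R_NC_sR_N^T)(d\xi).$$
By the Cauchy-Schwarz inequality for spectral measures, $|\langle f'',f'\rangle|$ is at most the Bhattacharyya affinity of these two measures. Hence
$$|\langle f'',f'\rangle|\le\int_S\mathcal A(s)\,d\nu(s), \tag{18}$$
where $\mathcal A(s)$ is the affinity of the two Gaussians.

Take $N$ large enough that $\alpha_N<\pi/2$. Suppose some $s_k$ with $k\le N$ vanishes, and take the first such $k$. Then $s_{k-1}>0$, so in one of the planes the two Gaussians are nondegenerate measures on different lines. Thus $\mathcal A(s)=0$.

Otherwise put $x_k=\log(s_k/s_{k+1})$. By (1) and the definition of $\mathcal B$,
$$\mathcal A(s)=\prod_{k=0}^{N-1}\big(1+\sin^2\alpha_N\,\sinh^2(x_k/2)\big)^{-N/2}.$$
On $S$, the sum of the $x_k$ telescopes to $\log(s_0/s_N)\ge N\delta_N$, where $\delta_N=\delta-N^{-1}\log(N^3/\sigma)\to\delta$. For large $N$, the Cauchy-Schwarz inequality gives
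$$\sum_k\sinh^2(x_k/2)\ge\frac14\sum_kx_k^2\ge\frac{N\delta_N^2}4 .$$
Therefore, uniformly on $S$,
$$\mathcal A(s)\le\Big(1+\frac{N\delta_N^2\sin^2\alpha_N}4\Big)^{-N/2}\longrightarrow e^{-r_2^2/16}.$$
Combining this with (17) and (18) proves the lemma. ∎

### C.4 Completion of the proofs

**Proof of Theorem 2.** Fix $\sigma>0$. By Lemma 5(i), $b$ is the orthogonal sum of the cocycles
$$b'=\Pi(s_0\le\sigma)b,\qquad b''(g)=f-\pi(g)f .$$
For $p\in\mathbb N$, the cocycle identity and Lemma 3(c) give
$$p^2\|b'(g_N)\|^2\ge\|b'(g_N^p)\|^2\ge a^2\ell_0(g_N^p)^2-4\|f\|^2 .$$
Let $N\to\infty$ using (16), and then let $p\to\infty$. This gives
$$\liminf_N\|b'(g_N)\|^2\ge a^2r_2^2 .$$
For the other part, Lemma 6 gives
$$\liminf_N\|b''(g_N)\|^2\ge2\|f\|^2\big(1-e^{-r_2^2/16}\big).$$

Choose $w\in V_0$ with $\ell(w)>t$. By (15),
$$\|b''(w)\|^2=2\|f\|^2-2\langle T_0(|w|^2)f,f\rangle\le2\|f\|^2 .$$
For large $N$ we have $\|b(g_N)\|\le\Omega(r)$, by (16) and Lemma 3(b). Hence
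$$\Omega(r)^2\ge a^2r_2^2+\|\Pi(s_0>\sigma)b(w)\|^2\big(1-e^{-r_2^2/16}\big).$$
Let $\sigma\to0$. By Lemma 5(ii), the norm tends to $\|b(w)\|$, which is at least $\omega(t)$. Thus
$$\Omega(r)^2\ge a^2r_2^2+\omega(t)^2\big(1-e^{-r_2^2/16}\big).$$
This inequality no longer involves the cocycle. Letting $r_1\to r$, $\delta\to0$ and $t\to\infty$ proves (5).

Now let $\rho^2=a^2d_{\rm logHS}^2+c^2(1-\mathcal B)$. Lemma 1 gives $\omega_\rho(\infty)\ge c$ and $\Omega_\rho(r)^2\le a^2r^2+c^2(1-e^{-r^2/16})$. By (5), both are equalities. ∎

**Proof of Corollary 2.** If $\rho\le d_{\rm ai}$, then $\omega_\rho(t)\le t$ and $\Omega_\rho(r)\le r$. Dividing (5) by $r^2$ and letting $r\to0$ gives $a^2+\omega_\rho(\infty)^2/16\le1$. Equality holds for $\rho^2=a^2d_{\rm logHS}^2+(1-a^2)d_{\rm Hel}^2$, which lies in the class by Lemma 1. For the last assertion, apply Theorem 1 with $\theta=1-a^2$ and $\eta>0$, and note that $\theta_\eta\to\theta$ as $\eta\to0$. ∎

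## D Proof of Theorem 3

The columns of $AU_A\Sigma_A^{-1/2}$ are orthonormal eigenvectors of $AA^T$ that span its range. Since $\chi_k(0)=1$, it follows that $\bar P^{[k]}=I+AX_kA^T$, with determinant $\det\chi_k(\Sigma_A)$. Likewise $\bar Q^{[k]}=I+BY_kB^T$, with determinant $\det\chi_k(\Sigma_B)$. Their average is
$$I+\tfrac12\,[A\ B]\,{\rm diag}(X_k,Y_k)\,[A\ B]^T .$$
The first formula follows from (6) and the identity $\det(I+ST)=\det(I+TS)$. Applying the same identity to $\frac12(\bar P+\bar Q)=I+\frac12[A\ B][A\ B]^T$ gives the second. ∎
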